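\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}

\begin{document}

\begin{center}
{\large\bf Range of validity of the fluctuation formula\\ for complex random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
The Fourier transform $\tilde P(k)$ of the distribution of a smooth linear statistic of $N\times N$ complex Gaussian matrices is asymptotically Gaussian for fixed $k$. We determine how fast $k$ may grow, for the Ginibre ensemble and the elliptic ensemble at fixed non-Hermiticity. For a Lipschitz test function, $\log\tilde P(k)$ keeps its Gaussian form to leading order for $k=o(R_N)$. Here $R_N=\sqrt{N\log N}$, $N^{s/(2s-1)}$ or $N$ according as the function is $C^{1,\alpha}$, Gevrey of order $s$, or analytic near the support of the eigenvalue density. Each scale is sharp for Baire generic test functions. The proof gives a disk of radius of order $R_N$ free of zeros of the moment generating function, and so bounds all cumulants. For Gaussian Hermitian matrices and a generic $C^m$ test function, no disk of radius $\gg\log N$ is zero free for all large $N$.
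\end{quote}

The eigenvalues of a complex Gaussian random matrix form a two-dimensional Coulomb gas. Screening in this gas keeps the fluctuations of a smooth linear statistic $A=\sum_{j=1}^N a(\lambda_j)$ of order one. Forrester \cite{Fo99} expressed this through the formula $\tilde P(k)=\langle e^{ikA}\rangle\sim e^{ik\mu-k^2\sigma^2/2}$, in which $\sigma^2$ is the sum of a bulk and a surface term. He derived it for rotationally invariant $a$ and predicted it in general, with $k$ fixed. He also observed that for linear $a$ it is exact for every $k$. This suggests a question: for a general statistic, how large can $k$ be?

For fixed $k$ the formula is now a theorem \cite{RV07,AHM15,ADM24}, and it extends to all couplings \cite{LS18,BBNY19}. The last two works estimate $\langle e^{tA}\rangle$ for real $t$. For large real $k$, however, $\tilde P(k)$ is a partition function in an imaginary field. It is small because of cancellation, and it may have zeros of the kind studied by Yang and Lee \cite{YL52}. Corrections to the Gaussian law have been computed order by order for rotationally invariant $a$ \cite{DLMS24}. For general analytic $a$, the third and fourth cumulants have recently been obtained rigorously \cite{BLS26}. Growing $k$ has been treated for one-dimensional spectra, for example for traces of powers of unitary matrices \cite{Jo97,CJL22}, and for analytic statistics of Gaussian Hermitian matrices with $k=O(N^{1/5})$ \cite{BB19}. In this Letter we find the sharp range of $k$ for complex matrices, with no symmetry assumed of $a$.

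We take the eigenvalues $\lambda_j=x_j+iy_j$ to have p.d.f.\ proportional to \cite{Gi65,FKS97}
\begin{equation}\label{pdf}
\exp\Big(-N\sum_{j=1}^N\Big(\frac{x_j^2}{1+\tau}+\frac{y_j^2}{1-\tau}\Big)\Big)\prod_{j<l}|\lambda_j-\lambda_l|^2,
\end{equation}
with $N\ge2$ and $0\le\tau<1$ fixed. They fill the closed ellipse $\Lambda$ with semi-axes $1\pm\tau$. The variance in \cite{Fo99} is
\begin{equation}\label{var}
\sigma^2=\frac1{4\pi}\int_\Lambda|\nabla a|^2\,dx\,dy+\sum_{n\ge1}n|\hat a_n|^2,
\end{equation}
where the $\hat a_n$ are the Fourier coefficients of $a((1+\tau)\cos\theta,(1-\tau)\sin\theta)$. We write $Z(t)=\langle e^{tA}\rangle$, so that $\tilde P(k)=Z(ik)$. The cumulants of $A$ are denoted $\kappa_j$, and $\sigma_N^2=\kappa_2$.

The rotationally invariant case at $\tau=0$ indicates what to expect. There $\tilde P(k)$ is a product of $N$ one-dimensional integrals \cite{Fo99}. For $a=|\lambda|^2$ this gives $|\tilde P(k)|=(1+k^2/N^2)^{-N(N+1)/4}$, whose logarithm has the Gaussian form precisely when $k=o(N)$. A typical factor has size $e^{-ck^2/N}$. It falls below every power of $N$ once $k\gg\sqrt{N\log N}$, so a slight roughness of $a$ could then outweigh it. We therefore distinguish three types of regularity, each required only in a neighbourhood of $\Lambda$:
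\[
\begin{array}{lll}
\mathrm{(I)}& a\in C^{1,\alpha}\text{ for some }\alpha>0, & R_N=\sqrt{N\log N};\\[2pt]
\mathrm{(II)}& a\text{ is Gevrey of order }s>1, & R_N=N^{s/(2s-1)};\\[2pt]
\mathrm{(III)}& a\text{ is real analytic}, & R_N=N.
\end{array}
\]
Condition (II) means that the derivatives of order $j$ are bounded by $C^{j+1}(j!)^s$.

\stmt{Theorem 1}{Let $a$ be real, globally Lipschitz, and of type {\rm(I)}, {\rm(II)} or {\rm(III)}. There are $c,C>0$, depending on $a$ and $\tau$, such that for all complex $t$ with $|t|\le cR_N$ we have $Z(t)\ne0$ and
\begin{equation}\label{main}
\big|\log Z(t)-t\langle A\rangle-\tfrac12\sigma_N^2t^2\big|\le C|t|^3/R_N .
\end{equation}
Moreover $\sigma_N^2\to\sigma^2$, and $|\kappa_j|\le C\,j!\,(cR_N)^{2-j}$ for all $j\ge2$.}

In particular
\begin{equation}\label{range}
\log\tilde P(k)=ik\langle A\rangle-\tfrac12(\sigma^2+o(1))k^2\qquad\text{for }k=o(R_N).
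\end{equation}
If $\sigma>0$, then by (\ref{main}) the characteristic function of $(A-\langle A\rangle)/\sigma_N$ is within $C|k|^3e^{-k^2/4}/R_N$ of $e^{-k^2/2}$ for $|k|\le c'R_N$. Esseen's inequality then shows that its distribution function is uniformly within $O(1/R_N)$ of the normal one.

To state the converse, let $\mathcal A$ be the space of bounded holomorphic functions on the tube $\{p\in\mathbb C^2:|\mathrm{Im}\,p|<1\}$ which are real on $\mathbb R^2$. In case (I) let $X$ be the closure of $\mathcal A$ in the uniform $C^m$ norm on $\mathbb R^2$, for any fixed $m\ge2$. In case (II) let $X$ be its closure in the norm $\sup_{j,l}\|\partial_x^j\partial_y^la\|_\infty/((j+l)!)^s$. In case (III) let $X=\mathcal A$ with the supremum norm on the tube. Theorem 1 applies to every element of these Banach spaces.

\stmt{Theorem 2}{In each of the three cases, let $k_N$ be real with $k_N/R_N\to\infty$. For all $a$ in a dense $G_\delta$ subset of $X$ we have $\sigma>0$ and
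\[
\limsup_{N\to\infty}\,k_N^{-2}\log|\tilde P(k_N)|=0 .
\]}

Thus (\ref{range}) generically fails beyond the scale $R_N$. The Hermitian case is the subject of Theorem 3, at the end of the Letter.

We turn to the proof of Theorem 1. We write $Z(t)$ as a determinant and multiply the matrix on both sides by triangular ones, as in the Wiener--Hopf treatment of Toeplitz determinants \cite{Wi76}. The products are evaluated by complex stationary phase in a coherent state basis, in the spirit of \cite{Sj82}. One multiplication leads to a problem of the same form on a smaller length scale, and we argue by induction on that scale. Below, $c$ and $C$ are positive constants which may change from line to line. They never depend on $N$, on $t$, or on the parameters $r,\ell,u,\varepsilon,\gamma$.

Put $\zeta=\sqrt N\lambda=y_1+iy_2$ and $Q_\tau(y)=y_1^2/(1+\tau)+y_2^2/(1-\tau)$. Let $d\nu=e^{-Q_\tau(y)}dy$, with $dy$ normalized so that $\nu$ has mass one. The functions $e_n(z)=z^ne^{-|z|^2/2}/\sqrt{n!}$ are orthonormal in $L^2=L^2(\mathbb C,d^2z/\pi)$. The projection $\Pi$ onto their closed span has kernel
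\[
K(z,z')=e^{z\bar z'-|z|^2/2-|z'|^2/2},\qquad |K(z,z')|=e^{-|z-z'|^2/2}.
\]
Define polynomials $p_n$ of degree $n$ by
\[
\psi_z(\zeta):=e^{\bar z\zeta-\tau\bar z^2/2-|z|^2/2}=\sum_{n\ge0}\overline{e_n(z)}\,p_n(\zeta).
\]
These are the Hermite polynomials of \cite{DGIL94}. Completing the square gives
\begin{equation}\label{coh}
\bar\psi_z\psi_{z'}\,d\nu=K(z,z')\,e^{-Q_\tau(y-Y(z,\bar z'))}dy,
\end{equation}
where
\[
Y(z,w)=\Big(\frac{1+\tau}2(z+w),\ \frac{1-\tau}{2i}(z-w)\Big).
\]
Integrating (\ref{coh}) shows that the $p_n$ are orthonormal in $L^2(\nu)$. By Andr\'eief's identity, with $h(y)=e^{ta(y/\sqrt N)}$,
\[
Z(t)=\det G,\qquad G=\Big[\int\bar p_j\,p_n\,h\,d\nu\Big]_{j,n=0}^{N-1}.
\]
We study $G$ through the kernel $M(z,z')=\int\bar\psi_z\psi_{z'}h\,d\nu$.

Call a bounded operator on $L^2$ \emph{lowering} if, for every $n$, it preserves the space of functions whose angular frequencies are at most $n$. Call $T$ a \emph{transform} of $M$ if $T=U\chi M\chi V$, where $U^*$ and $V$ are lowering and $\chi$ is the indicator of a disk centred at the origin. In this situation $\int\psi_z\,(\chi Ve_n)(z)\,d^2z/\pi$ is a combination of $p_0,\dots,p_n$, and the same holds with $U^*$ for $V$. Let $P$ project onto the span of $e_0,\dots,e_{N-1}$. By Fubini's theorem the matrix of $PTP$ is $B^*GB'$ for some $N\times N$ matrices $B,B'$. Hence
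\begin{equation}\label{crit}
\det G\ne0\quad\text{if some transform $T$ of $M$ has }\|PTP-P\|<1 .
\end{equation}
Let $D_r$ be the disk $|z|<\sqrt N+r$, with indicator $\chi_r$. Under $|e_n|^2d^2z/\pi$ the variable $|z|^2$ has mean and variance $n+1$, so Chebyshev's inequality gives
\begin{equation}\label{cheb}
\|(1-\chi_r)P\|\le1/(2r).
\end{equation}
Other operator norms will be bounded by Schur's test: a kernel dominated by $\phi(z-z')$ has norm at most $\int\phi\,d^2z/\pi$.

All the integrals we meet are of one type. Let $Q$ be a quadratic form on $\mathbb C^d$ whose real part is positive definite on $\mathbb R^d$, and normalize $dy$ so that $\int_{\mathbb R^d}e^{-Q}dy=1$. For $H$ holomorphic on the complex ball $|y|<2\ell$, with $H(0)=0$, set
\[
[H]=\ell^{-1}\sup|\nabla H|,\qquad I(H,v)=\int_{y\in\mathbb R^d,\,|y|<\ell}e^{(H-Q)(y+v)}\,dy .
\]

\stmt{Lemma}{There is $b\in(0,\frac1{10})$, depending only on $Q$, such that the following holds for large $\ell$. The function $E(H)=\log(I(H,0)/I(0,0))$ has a holomorphic branch on $[H]\le b$ with $E(0)=0$. For $[H],[H']\le u\le b$ and complex $v$ with $|v|\le b\ell$,
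\begin{align}
\mathrm{Re}\,Q(y+v)&\ge b|y|^2\qquad(y\in\mathbb R^d,\ |y|\ge\ell),\label{g0}\\
I(H,v)&=e^{E(H)}+O(e^{-b\ell^2}),\label{g1}\\
|E(H)-E(H')|&\le C(1+u\ell^2)\,[H-H'].\label{g2}
\end{align}}

To see this, take $b_0$ small, $[H]\le b_0$ and $|v|\le b_0\ell$. Then $\mathrm{Re}\,Q(y+v)\ge c|y|^2$ for real $|y|\ge\ell$, while $|H|\le2b_0\ell^2$. The divergence theorem expresses $\nabla_vI$ as an integral over $|y|=\ell$. It follows that $I(H,v)=I(H,0)+O(e^{-c\ell^2})$.

Now let $[H]\le u$ with $\ell^{-2}\le u\le2b$, where $b\ll b_0$. By Cauchy's estimate the Hessian of $H$ is $O(u)$ on $|y|\le3\ell/2$. Since $Q$ is nondegenerate, the contraction principle gives a critical point $v=O(u\ell)$ of $H-Q$, depending continuously on $H$. At this point
\[
(H-Q)(y+v)=(H-Q)(v)-Q(y)+O(u|y|^2),\qquad (H-Q)(v)=O(u^2\ell^2).
\]
Thus $I(H,0)=e^{(H-Q)(v)}(1+O(u))$. So $E$ is defined and is $O(u^2\ell^2)$, and (\ref{g1}) follows because $I(0,0)=1+O(e^{-c\ell^2})$. Finally, use this bound for $E$ on the ball $[H]\le2\max(u,\ell^{-2})$ and apply Cauchy's estimate along complex lines. This gives (\ref{g2}) and proves the Lemma.

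The induction takes place on the disk and does not involve $\tau$. Fix $\alpha\in(0,1)$ and let
\[
\Omega_r=\{(z,w)\in D_r\times D_r:\ |z-\bar w|<r\},
\]
a convex set. For $F$ holomorphic on $\Omega_r$ put $F^\theta(z,w)=F(e^{i\theta}z,e^{-i\theta}w)$ and
\[
\|F\|_r=\sup_{\Omega_r}|\nabla F|+\sup_{0<|\theta|\le\pi}|\theta|^{-\alpha}\sup_{\Omega_r}|\nabla(F^\theta-F)|.
\]
Split $F=F_++F_-$ according to the nonnegative and negative Fourier modes of $\theta\mapsto F^\theta$. Privalov's theorem \cite{Zy} says that this splitting is bounded on $C^\alpha$ of the circle. Applying it to $\theta\mapsto\nabla(F^\theta)(z,w)$ at each point gives $\|F_\pm\|_r\le C\|F\|_r$.

Let $\Op_r(F)$ have kernel $K(z,z')e^{F(z,\bar z')}$ when $(z,\bar z')\in\Omega_r$, and zero otherwise. Under a simultaneous rotation of $z$ and $z'$, the kernels of $\Op_r(-F_-)$ and $\Op_r(-F_+)^*$ have only nonpositive frequencies. These two operators are therefore lowering. We abbreviate $F_\pm(z,\bar z)$ to $F_\pm(z)$, regard $e^{F_\pm}$ as multiplication operators on $L^2(D_r)$, and set
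\[
\|T\|_{F,r}=\|e^{-F_+}\chi_rT\chi_re^{-F_-}\|.
\]

\stmt{Proposition}{For every sufficiently small $\gamma>0$ there are $r_0,\varepsilon>0$, depending only on $\gamma$ and $\alpha$, with the following property. If a transform $T$ of $M$ satisfies
\begin{equation}\label{ind}
\|T-\Op_r(F)\|_{F,r}\le e^{-\gamma r^2},\qquad\|F\|_r\le\varepsilon r,
\end{equation}
for some $r\ge r_0$ and some $F$ holomorphic on $\Omega_r$, then $\det G\ne0$.}

For the proof, consider
\[
T'=\Op_r(-F_+)\,T\,\Op_r(-F_-),\qquad W=\Op_r(-F_+)\Op_r(F)\Op_r(-F_-).
\]
Then $T'$ is again a transform of $M$. The kernels of $\Op_r(-F_+)e^{F_+}$ and $e^{F_-}\Op_r(-F_-)$ are bounded by $e^{C\varepsilon r^2}|K|$, so
\begin{equation}\label{TW}
\|T'-W\|\le4e^{C\varepsilon r^2-\gamma r^2}.
\end{equation}
The kernel of $W$ is
\begin{equation}\label{W}
W(z,z')=\iint K(z,z_1)K(z_1,z_2)K(z_2,z')\,e^{S}\,\frac{d^2z_1d^2z_2}{\pi^2},
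\end{equation}
where $S=-F_+(z,\bar z_1)+F(z_1,\bar z_2)-F_-(z_2,\bar z')$ and the three arguments are restricted to $\Omega_r$. These arguments lie within $O(r)$ of one another, so $|S|\le C\varepsilon r^2$. In particular
\begin{equation}\label{far}
|W(z,z')|\le Ce^{C\varepsilon r^2-|z-z'|^2/6}.
\end{equation}

To evaluate (\ref{W}) near the diagonal, write $\xi_1,\xi_1^*=y_1\pm iy_2$ and $\xi_2,\xi_2^*=y_3\pm iy_4$ for $y\in\mathbb C^4$. We use the Lemma with
\[
Q(y)=\xi_1\xi_1^*+\xi_2\xi_2^*-\xi_1\xi_2^*,\qquad dy=d^4y/\pi^2,\qquad \ell=r/12 .
\]
Put $\beta=b/12$ and $r'=\beta r=b\ell$. For $(z,w)\in\Omega_{r/2}$ and $|y|<2\ell$ let
\[
H_{z,w}(y)=-F_+(z,w+\xi_1^*)+F(z+\xi_1,w+\xi_2^*)-F_-(z+\xi_2,w).
\]
This is defined because $|\xi_j|,|\xi_j^*|<r/4$. It vanishes at $y=0$, and $[H_{z,w}]\le C\varepsilon$. So $F'(z,w)=E(H_{z,w})$ is holomorphic on $\Omega_{r/2}$.

Suppose that $w=\bar z'$ and $(z,w)\in\Omega_{r'}$. In (\ref{W}) substitute $z_j=z+\xi_j$ and $\bar z_j=w+\xi_j^*$. The integrand becomes $K(z,z')e^{S-Q(y)}$, and $y$ runs over a subset of $v+\mathbb R^4$. Here $v$ corresponds to $z_1=z_2=z$, and $|v|=|z-z'|<b\ell$. The subset contains the ball of radius $\ell$ about $v$, on which $S=H_{z,w}(y)$. Using (\ref{g1}) on this ball and (\ref{g0}) off it, we obtain
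\begin{equation}\label{near}
W(z,z')=K(z,z')\big(e^{F'(z,\bar z')}+O(e^{C\varepsilon r^2-cr^2})\big).
\end{equation}

The form $Q$ and the real ball are invariant under $(\xi_j,\xi_j^*)\mapsto(e^{i\theta}\xi_j,e^{-i\theta}\xi_j^*)$. Hence $(F')^\theta=(F^\theta)'$, and (\ref{g2}) gives
\[
|F'|+|\theta|^{-\alpha}|(F')^\theta-F'|\le C\varepsilon(1+\varepsilon r^2)\qquad\text{on }\Omega_{r/2}.
\]
Cauchy's estimate and Privalov's theorem now yield
\[
\|F'\|_{r'}\le C(r^{-2}+\varepsilon)\,\varepsilon r',\qquad |F'_\pm|\le C\varepsilon r^2 .
\]
Combining the second bound with (\ref{TW}), (\ref{far}) and (\ref{near}),
\[
\|T'-\Op_{r'}(F')\|_{F',r'}\le Ce^{C\varepsilon r^2}\big(e^{-\gamma r^2}+e^{-cr^2}+e^{-r'^2/6}\big).
\]
Take $\gamma\le\min(c,1/7)$. For all large $r_0$ and small $\varepsilon$, it follows that $T',F'$ satisfy (\ref{ind}) with $r'$ in place of $r$.

Repeating this step, we may assume that $r_0\le r<r_0/\beta$. From (\ref{W}) and Schur's test,
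\[
\|W-\Op_r(0)^3\|\le8(e^{C\varepsilon r^2}-1),\qquad \|\Op_r(0)-\chi_r\Pi\chi_r\|\le2e^{-r^2/2}.
\]
Together with (\ref{TW}), (\ref{cheb}) and $\Pi P=P$, these give $\|PT'P-P\|<1$, once $r_0$ is chosen large and then $\varepsilon\ll(\beta/r_0)^2$. By (\ref{crit}) the Proposition is proved.

The regularity of $a$ enters through an approximation. Let $\Lambda^\delta$ be the $\delta$-neighbourhood of $\Lambda$ in $\mathbb C^2$. Take $\delta=R_N/N$ in cases (I) and (II), and let $\delta$ be a small constant in case (III). We claim that for some $\alpha\in(0,1)$ and all large $N$ there is $g$ holomorphic on $\Lambda^\delta$ with
\begin{equation}\label{app}
\|\nabla g\|_{C^\alpha(\Lambda^\delta)}\le C,\qquad N\delta\,|a-g|\le Ce^{-cN\delta^2}\ \text{ on }\Lambda^\delta\cap\mathbb R^2 .
\end{equation}
In case (III) take $g=a$. Otherwise multiply $a$ by a cutoff of the same regularity, equal to one near $\Lambda$. Let $\sum_{j\ge0}g_j$ be the Littlewood--Paley decomposition of the product, with $g_j$ having frequencies at most $2^{j+1}$. By the Bernstein inequalities for band limited functions, $g=\sum_{2^j\le L}g_j$ satisfies
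\[
\|\nabla g\|_{C^\alpha(\Lambda^\delta)}\le C\sum_{2^j\le L}2^{j(1+\alpha)}e^{2^{j+1}\delta}\|g_j\|_\infty .
\]
In case (I), decrease $\alpha$ so that $\|g_j\|_\infty\le C2^{-j(1+2\alpha)}$, and take $L=\sqrt N$. Splitting the sum at $2^j=1/\delta$ bounds it by $C+C\delta^\alpha e^{2\sqrt{\log N}}=O(1)$. Also $N\delta|a-g|\le CN^{-\alpha}\sqrt{\log N}$, while $N\delta^2=\log N$. In case (II) we have $\|g_j\|_\infty\le C\exp(-c_02^{j/s})$, and we take $L=c_1R_N$. Since $R_N^{1-1/s}\delta=1$, a small $c_1$ ensures that $2^{j+1}\delta\le\frac12c_02^{j/s}$ throughout the sum, which is then bounded. The error is $O(\exp(-cR_N^{1/s}))$, and $R_N^{1/s}=N\delta^2$. This proves (\ref{app}).

We can now verify (\ref{ind}) for the elliptic ensemble. Let $|t|\le uN\delta$ with $u$ small. Use the Lemma with $Q=Q_\tau$ and $\ell=\delta\sqrt N/3$, and put $r=b\ell$. The function $f(y)=tg(y/\sqrt N)$ is holomorphic within distance $3\ell$ of $\sqrt N\Lambda$, and there
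\[
|\nabla f|\le Cur,\qquad|\nabla f(y)-\nabla f(y')|\le Cur\,(|y-y'|/\sqrt N)^\alpha .
\]
The map $z\mapsto\hat z=Y(z,\bar z)$ takes the disk $|z|\le\sqrt N$ onto $\sqrt N\Lambda$. Moreover
\[
\mathrm{Re}\,Y(z,\bar z')=\tfrac12(\hat z+\hat z')=:y_*,\qquad|\mathrm{Im}\,Y(z,\bar z')|\le|z-z'|.
\]
So on $\Omega_{2r}$ the point $Y=Y(z,w)$ lies within $6r<\ell$ of $\sqrt N\Lambda$, and we may define
\[
H_{z,w}(y)=f(Y+y)-f(Y),\qquad F(z,w)=f(Y)+E(H_{z,w}).
\]
We have $[H_{z,w}]\le Cu$. A rotation by $\theta$ moves $Y$ by $O(\sqrt N|\theta|)$, and so changes $H_{z,w}$ by $O(u|\theta|^\alpha)$ in the norm $[\,\cdot\,]$. By (\ref{g2}), the term $E(H_{z,w})$ is $O(ur^2)$ and changes by $O(ur^2|\theta|^\alpha)$. Cauchy's estimate and the bounds on $\nabla f$ then give $\|F\|_r\le Cur$.

Let $z,z'\in D_r$. By (\ref{coh}), $|\psi_z|^2d\nu=e^{-Q_\tau(y-\hat z)}dy$. Since $|\hat z-\hat z'|\ge(1-\tau)|z-z'|$ and $\tau<1$, it follows that
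\[
|\psi_z\psi_{z'}|\,d\nu\le e^{-c|y-y_*|^2-c|z-z'|^2}dy.
\]
The functions $ta(y/\sqrt N)$ and $F_-(z)$ have Lipschitz constants $O(ur)$. By (\ref{app}), $ta(\hat z/\sqrt N)=F(z,\bar z)+O(1+ur^2)$. Hence
\begin{equation}\label{dom}
\big|e^{-F_+(z)-F_-(z')}\,h\,\psi_z\psi_{z'}\big|\,d\nu\le Ce^{Cur^2-c|y-y_*|^2-c|z-z'|^2}dy .
\end{equation}
By (\ref{dom}), each of the following changes to $M$ costs $O(e^{Cur^2-cr^2})$ in the norm $\|\cdot\|_{F,r}$. We discard the pairs with $|z-z'|\ge r$. We restrict the integral to $|y-y_*|<\ell$. On this set we replace $h$ by $e^f$, the ratio being $1+O(e^{-cr^2})$ by (\ref{app}). According to (\ref{coh}) and (\ref{g1}), what remains is
\[
K(z,z')\,e^{f(Y)}I(H_{z,\bar z'},y_*-Y)=K(z,z')\big(e^{F(z,\bar z')}+O(|e^{f(Y)}|e^{-b\ell^2})\big).
\]
Here $f(Y)-F_+(z)-F_-(z')=O(ur^2)$. Thus
\begin{equation}\label{start}
\|M-\Op_r(F)\|_{F,r}\le Ce^{Cur^2-cr^2}.
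\end{equation}
Choose $\gamma<c/2$ small enough for the Proposition, take the corresponding $r_0$ and $\varepsilon$, and then fix $u$ small. Since $r\to\infty$, condition (\ref{ind}) holds for $T=\chi_rM\chi_r$ and all large $N$. Therefore $Z(t)\ne0$ for $|t|\le cR_N$.

To pass from this to (\ref{main}) we need an upper bound on the real axis. It comes from a standard variance estimate for orthogonal polynomial ensembles (compare \cite{BD14}). We may assume $a(0)=0$. For real $t$ let $d\mu_t=e^{ta(\lambda)}d\nu(\sqrt N\lambda)$. Let $K_t$ project $L^2(\mu_t)$ onto the polynomials of degree less than $N$, and let $q$ be the orthonormal polynomial of degree $N-1$. Then
\begin{align*}
(\log Z)''(t)&=\tfrac12\iint(a(\lambda)-a(\lambda'))^2|K_t(\lambda,\lambda')|^2d\mu_t\,d\mu_t\\
&\le C\|(1-K_t)\lambda K_t\|_{\rm HS}^2\le C\int|\lambda q|^2d\mu_t .
\end{align*}
By (\ref{cheb}) with $r=1$,
\begin{equation}\label{dens}
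\sum_{n<N}|p_n|^2d\nu\le\frac43\Big(\int_{D_1}|\psi_z|^2\frac{d^2z}\pi\Big)d\nu\le CNe^{-c\,\mathrm{dist}(y,\sqrt N\Lambda)^2}dy .
\end{equation}
Writing $J=\int|q|^2d\mu_0$, we deduce that $|q|^2d\mu_0\le CJe^{-cN|\lambda|^2}d^2\lambda$ for $|\lambda|\ge3$. So for large $N$ we have $J\le2\int_{|\lambda|<3}|q|^2d\mu_0\le2e^{C|t|}$. If $|t|/N$ is small enough, it follows that $\int|\lambda q|^2d\mu_t\le9+CJe^{-cN}\le C$.

Consequently $\Phi(t)=\log Z(t)-t\langle A\rangle$ satisfies $\mathrm{Re}\,\Phi(t)\le\Phi(\mathrm{Re}\,t)\le C|t|^2$ on a disk of radius $R=cR_N$. We now follow the usual route from a zero free region to cumulant bounds (see e.g.\ \cite{LPRS16}). The Borel--Carath\'eodory inequality gives $|\kappa_j|/j!\le2CR^{2-j}$, and summing over $j\ge3$ gives (\ref{main}) for $|t|\le R/2$. The finitely many remaining $N$ are covered by adjusting the constants.

For compactly supported $C^1$ functions, $A-\langle A\rangle$ converges in law to a Gaussian of variance (\ref{var}). This is proved in \cite{RV07} for $\tau=0$ and in \cite[Theorem I.4]{ADM24} for $0<\tau<1$. Apply it to $a$ times a cutoff equal to one near $\Lambda$. The fourth moments are bounded by the cumulant estimate, so the variances converge. The rest of $a$ has exponentially small variance by (\ref{dens}). Thus $\sigma_N^2\to\sigma^2$, and Theorem 1 is proved.

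For real $k$ the global Lipschitz condition is immaterial. Let $\check a$ be any real measurable function equal to $a$ near $\Lambda$, for instance a polynomial. Let $\check h$ be the corresponding weight, and replace $h$ by $h+\omega(\check h-h)$. If $\delta$ is small, the added term is supported where $|y-y_*|\ge c\sqrt N$, and it is at most $2|\omega h|$. By (\ref{dom}), the estimate (\ref{start}) persists for $|\omega|\le e^{c'N}$. So $\det G$, a polynomial in $\omega$ of degree at most $N$, has no zeros in this disk. Comparing $\omega=0$ with $\omega=1$ shows that replacing $a$ by $\check a$ multiplies $\tilde P(k)$ by $1+O(e^{-cN})$, uniformly for $|k|\le cR_N$.

We next prove Theorem 2. The argument averages over a family of M\"obius transformations, a device familiar from Harris's proof of the Russo--Dye theorem \cite{Ha72}. Write $k=k_N$, $\omega=k/R_N$, $\delta=R_N/N$ and $\eta=\exp(-\omega^{3/2}N\delta^2)$. Given $a\in\mathcal A$ and real $\varphi$, define the real function
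\[
a_\varphi=a+\frac1{ik}\log\frac{1+\eta e^{-i(ka+\varphi)}}{1+\eta e^{i(ka+\varphi)}} .
\]
The corresponding Fourier transform satisfies
\[
e^{iN\varphi}\tilde P_{a_\varphi}(k)=\Big\langle\prod_{j=1}^N\frac{e^{i\varphi}e^{ika(\lambda_j)}+\eta}{1+\eta e^{i\varphi}e^{ika(\lambda_j)}}\Big\rangle .
\]
The right side is holomorphic in $e^{i\varphi}$ on the closed unit disk, so its mean over $\varphi$ is $\eta^N$. Hence for some $\varphi$
\begin{equation}\label{low}
|\tilde P_{a_\varphi}(k)|\ge\eta^N=e^{-k^2/\sqrt\omega}.
\end{equation}

On the tube $|\mathrm{Im}\,p|<\delta$ we have $k|\mathrm{Im}\,a|\le Ck\delta=C\omega N\delta^2$. So for large $N$, $|\eta e^{\pm ika}|\le\eta^{1/2}$ there. The power series of the logarithm then shows that, on this tube, $a_\varphi-a$ is $O(\eta^{1/2})$ and is a uniform limit of elements of $\mathcal A$. By Cauchy's estimate $a_\varphi\in X$, and $\|a_\varphi-a\|_X$ is at most
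\[
C\eta^{1/2}\delta^{-m},\qquad C\eta^{1/2}\exp(C\delta^{-1/(s-1)}),\qquad C\eta^{1/2}
\]
in the three cases. Each bound tends to zero, because $\omega\to\infty$ and $N\delta^2$ equals $\log N$, $\delta^{-1/(s-1)}$ and $N$ respectively.

It follows that for every $n$ the open set of $a\in X$ with $|\tilde P(k_N)|>\frac12\eta^N$ for some $N\ge n$ is dense. The set of $a$ which are nonconstant on $\Lambda$ is also open and dense, and on it $\sigma>0$. Baire's theorem and (\ref{low}) now give Theorem 2. The argument did not use the form of (\ref{pdf}), so the same obstruction applies to the plasma at every coupling. Our proof of Theorem 1, on the other hand, is confined to the random matrix coupling $\Gamma=2$.

Finally we use the linear function, which served as the test case in \cite{Fo99}, to show that the restriction $\tau<1$ is essential. At $\tau=1$ the eigenvalues are real, with p.d.f.\ proportional to $e^{-N\sum x_j^2/2}\prod_{j<l}(x_j-x_l)^2$. Fix $m\ge2$. Let $X_H$ be the Banach space of real $C^m$ functions on $\mathbb R$ with $a(0)=0$ and finite norm $\max_{1\le j\le m}\|a^{(j)}\|_\infty$.

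\stmt{Theorem 3}{Let $\tau=1$ and $\rho_N/\log N\to\infty$. For all $a$ in a dense $G_\delta$ subset of $X_H$, the function $Z(t)$ has a zero in $|t|<\rho_N$ for infinitely many $N$.}

We may assume $\rho_N\le N$. By Hurwitz's theorem, the set of $a$ for which there is no such zero for any $N\ge N_0$ is closed. It suffices to show that it contains no ball. Suppose it contains the closed ball with centre $a_0$ and radius $\eta$. For $a$ in this ball and $|t|\le N$,
\[
|Z(t)|\le e^{CN^2}\langle e^{N\sum x_j^2/4}\rangle=e^{CN^2}2^{N^2/2}.
\]
The Borel--Carath\'eodory inequality gives $|\kappa_n(a)|\le CN^2n!\,\rho_N^{-n}$. Joint cumulants are recovered by polarization,
\[
n!\,\kappa_n(f_1,\dots,f_n)=2^{-n}\sum_{\epsilon_i=\pm1}\epsilon_1\cdots\epsilon_n\,\kappa_n\Big(a_0+\sum_i\epsilon_if_i\Big).
\]
Scaling each $f_i$ to norm $\eta/n$, we obtain
\begin{equation}\label{pol}
|\kappa_n(f_1,\dots,f_n)|\le CN^2\Big(\frac n{\eta\rho_N}\Big)^n\prod_i\|f_i\|.
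\end{equation}

Multiplying the p.d.f.\ by $e^{t\sum x_j}$ translates all eigenvalues by $t/N$. Hence $\kappa_n(x,\dots,x,f)=N^{1-n}\langle\sum_jf^{(n-1)}(x_j)\rangle$. Take $f=\cos\xi x-1$ and $n\ge3$ odd. The Laguerre formula $\langle\sum_je^{i\xi x_j}\rangle=e^{-v/2}L^{(1)}_{N-1}(v)$, with $v=\xi^2/N$ (see \cite{HT03}), gives
\[
|\kappa_n(x,\dots,x,f)|=(\xi/N)^{n-1}e^{-v/2}|L^{(1)}_{N-1}(v)|.
\]
By the three term recurrence, the probability measure $N^{-1}ve^{-v}L^{(1)}_{N-1}(v)^2dv$ on $v>0$ has mean $2N$ and second moment $6N^2$. The interval $N\le v\le12N$ therefore contributes at least $N/2$ to the mean. So $e^{-v}L^{(1)}_{N-1}(v)^2\ge c/N$ at some point of this interval, and there $N\le\xi\le4N$. Now (\ref{pol}) yields
\[
cN^{-1/2}\le CN^{m+2}\Big(\frac n{\eta\rho_N}\Big)^n .
\]
With $n\sim\log N$ the right side decays faster than every power of $N$. This contradiction proves Theorem 3.

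\begin{thebibliography}{99}\small
\bibitem{Fo99} P.J.~Forrester, Fluctuation formula for complex random matrices, J.\ Phys.\ A {\bf 32} (1999) L159.
\bibitem{RV07} B.~Rider and B.~Vir\'ag, The noise in the circular law and the Gaussian free field, Int.\ Math.\ Res.\ Not.\ (2007) rnm006.
\bibitem{AHM15} Y.~Ameur, H.~Hedenmalm and N.~Makarov, Random normal matrices and Ward identities, Ann.\ Probab.\ {\bf 43} (2015) 1157.
\bibitem{ADM24} G.~Akemann, M.~Duits and L.D.~Molag, Fluctuations in various regimes of non-Hermiticity and a holographic principle, arXiv:2412.15854.
\bibitem{LS18} T.~Lebl\'e and S.~Serfaty, Fluctuations of two dimensional Coulomb gases, Geom.\ Funct.\ Anal.\ {\bf 28} (2018) 443.
\bibitem{BBNY19} R.~Bauerschmidt, P.~Bourgade, M.~Nikula and H.-T.~Yau, The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem, Adv.\ Theor.\ Math.\ Phys.\ {\bf 23} (2019) 841.
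\bibitem{YL52} C.N.~Yang and T.D.~Lee, Phys.\ Rev.\ {\bf 87} (1952) 404.
\bibitem{DLMS24} B.~De Bruyne, P.~Le Doussal, S.N.~Majumdar and G.~Schehr, Linear statistics for Coulomb gases: higher order cumulants, J.\ Phys.\ A {\bf 57} (2024) 155002.
\bibitem{BLS26} P.~Bourgade, P.~Le Doussal and G.~Schehr, Linear statistics in the Coulomb gas: cumulants beyond rotational invariance, arXiv:2610.33659.
\bibitem{Jo97} K.~Johansson, On random matrices from the compact classical groups, Ann.\ of Math.\ {\bf 145} (1997) 519.
\bibitem{CJL22} K.~Courteaut, K.~Johansson and G.~Lambert, From Berry--Esseen to super-exponential, arXiv:2204.03282.
\bibitem{BB19} S.~Berezin and A.I.~Bufetov, On the rate of convergence in the central limit theorem for linear statistics of Gaussian, Laguerre, and Jacobi ensembles, arXiv:1904.09685.
\bibitem{Gi65} J.~Ginibre, J.\ Math.\ Phys.\ {\bf 6} (1965) 440.
\bibitem{FKS97} Y.V.~Fyodorov, B.A.~Khoruzhenko and H.-J.~Sommers, Phys.\ Rev.\ Lett.\ {\bf 79} (1997) 557.
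\bibitem{Wi76} H.~Widom, Asymptotic behavior of block Toeplitz matrices and determinants II, Adv.\ Math.\ {\bf 21} (1976) 1.
\bibitem{Sj82} J.~Sj\"ostrand, Singularit\'es analytiques microlocales, Ast\'erisque {\bf 95} (1982).
\bibitem{DGIL94} P.~Di Francesco, M.~Gaudin, C.~Itzykson and F.~Lesage, Int.\ J.\ Mod.\ Phys.\ A {\bf 9} (1994) 4257.
\bibitem{Zy} A.~Zygmund, {\it Trigonometric Series}, Vol.~I, Ch.~III, Cambridge University Press, 1959.
\bibitem{BD14} J.~Breuer and M.~Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, Adv.\ Math.\ {\bf 265} (2014) 441.
\bibitem{LPRS16} J.L.~Lebowitz, B.~Pittel, D.~Ruelle and E.R.~Speer, Central limit theorems, Lee--Yang zeros, and graph-counting polynomials, J.\ Combin.\ Theory Ser.\ A {\bf 141} (2016) 147.
\bibitem{Ha72} L.A.~Harris, Banach algebras with involution and M\"obius transformations, J.\ Funct.\ Anal.\ {\bf 11} (1972) 1.
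\bibitem{HT03} U.~Haagerup and S.~Thorbj{\o}rnsen, Random matrices with complex Gaussian entries, Expo.\ Math.\ {\bf 21} (2003) 293.
\end{thebibliography}

\end{document}
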